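# Minimax Rates for the State Heterogeneous GARCH-Itô Model under Unknown Intraday Clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

GARCH-Itô models use high-frequency prices to study daily volatility dynamics. For the state heterogeneous GARCH-Itô (SG-Itô) model, Chun and Kim obtained the rate $N^{-1/2}+M^{-1/4}$ from $N$ days of $M$ noisy prices. Their method rests on daily quantities that do not depend on the pace of activity within the day. In this paper, we determine how far the rate can be improved when this pace is unknown. Each day runs on its own unobserved adapted clock, whose speed is bounded by a constant $L>1$. We assume driftless prices, Gaussian noise, states that are determined at the open and satisfy a frequency condition, and $\log M=o(N)$. For every deterministic sampling design, the minimax rate for estimation and for testing state heterogeneity is then $N^{-1/2}\varepsilon_M$, where $\varepsilon_M$ is an explicit function of the design. Regular sampling gives $\varepsilon_M\asymp M^{-1/4}$. If activity may diverge like $t^{\alpha-1}$ at the open and the close, the rate has an elbow at $\alpha=1/3$. If a fixed interval of each day is unobserved, $N^{-1/2}$ cannot be improved, even with a noise-free continuous record of the rest of the day.

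## 1 Introduction

Financial volatility behaves differently in different market states, and many GARCH models have been built to describe this (Glosten et al., 1993; Hamilton and Susmel, 1994). To bring high-frequency data into GARCH inference, Kim and Wang (2016) constructed an Itô process whose expected daily integrated volatility follows a GARCH recursion. See also Song et al. (2021). Chun and Kim (2021) let its coefficients depend on a daily state and called the result the SG-Itô model. They fitted the recursion to realized volatility, proved the rate $N^{-1/2}+M^{-1/4}$ when $N^2/M\to0$, and derived a Wald test of state heterogeneity.

Both terms in this rate are familiar. The first is the parametric rate for $N$ days, and the second is the optimal rate for volatility estimation from one day of noisy prices (Gloter and Jacod, 2001; Reiß, 2011). Their sum need not be optimal. The model specifies the spot volatility at every instant, so the one-day theory suggests that fitting the whole intraday path would do better.

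That argument, however, takes the intraday specification literally. Market activity has a strong diurnal pattern (Andersen and Bollerslev, 1997), and a fixed pattern does not explain all intraday variation (Christensen et al., 2018). Since Clark (1973), such effects have been modeled by running the price on a business clock. Bull (2014) and Dahlhaus and Tunyavetchakit (2016) estimate time changes from noisy prices. An intraday clock leaves daily returns and integrated volatilities unchanged, which is a real advantage of the approach of Chun and Kim. It can also make the spot volatility under one parameter value imitate that under a nearby value. One might therefore expect $N^{-1/2}$ to be the price of not knowing the clock.

In this paper, we find the minimax rate when every day has its own unknown clock, which may depend on the state and react to the price. Under the conditions listed in the abstract, it is the product $N^{-1/2}\varepsilon_M$. The reason is that one restriction per day survives every change of clock: the business time implied by the price path must equal one at the close. We use this restriction to build a volatility proxy that is exactly unbiased for the GARCH volatility and has error of order $\varepsilon_M$. For the lower bound, we construct clocks that mask a parameter change wherever the path is visible and hide the resulting surplus of business time in intervals that the observations cannot resolve. We are not aware of earlier minimax bounds for GARCH-Itô models with unknown clocks.

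Several ingredients are borrowed. Hedging in the time scale of quadratic variation appears in Bick (1995) and Mykland (2000), and stochastic integrals serve as control variates in Newton (1994). Our local variance estimates combine pre-averaging (Jacod et al., 2009) with the correction of Zhou (1996). The iteration uses Le Cam's discretization device. The lower bound uses a smooth prior as in the van Trees inequality (Gill and Levit, 1995) and a one-dimensional form of the score representation of Gobet (2001).

Section 2 defines the model. Section 3 constructs the estimator and gives the upper bound. Section 4 gives the lower bound and the detection boundary for state heterogeneity. Section 5 evaluates the rate in examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 SG-Itô model with an unknown clock

### 2.1 Intraday clocks

We index days by $n$ and time within a day by $x\in[0,1]$. The filtration $(\mathcal F_{n,x})$ increases in lexicographic order, and $E_n$ denotes expectation given $\mathcal F_{n,0}$. Let $X_n(x)$ be the log price minus the previous close, so that $Z_n=X_n(1)$ is the daily return. The state $s_n\in\{1,2\}$ is $\mathcal F_{n,0}$-measurable. The parameter is $\theta=(\theta^{(1)},\theta^{(2)})$, where $\theta^{(i)}=(\omega_i,\gamma_i,\beta_i)$. For $p=(v,\bar v,\beta)\in(0,\infty)^3$, put
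$$
a_p(u)=(1-u)v+u\bar v,\qquad \sigma_p^2(u,z)=a_p(u)+\beta z^2 .
$$

**Definition 1.** An *$L$-clock* is an adapted nondecreasing process $\tau_n$ on $[0,1]$ with $\tau_n(0)=0$, $\tau_n(1)=1$ and Lipschitz constant at most $L$. The price follows the *SG-Itô model with $L$-clocks* if each $X_n$ is a continuous local martingale started at zero and
$$
d\langle X_n\rangle=\sigma^2_{p_n}(\tau_n,X_n)\,d\tau_n ,
$$
where
$$
p_n=(v_{n-1},\ \omega_{s_n}+\gamma_{s_n}v_{n-1},\ \beta_{s_n}),\qquad v_n=\omega_{s_n}+\gamma_{s_n}v_{n-1}+\beta_{s_n}Z_n^2. \tag{2.1}
$$

When $L=1$, the only clock is $\tau_n(x)=x$. This is the model of Chun and Kim with zero drift, which they also assume for inference. When $L>1$, the speed of the clock need not be continuous, bounded away from zero, or related across days.

The variable $x$ need not be calendar time $t$. Suppose the increments of the clock are known to be at most $L$ times those of an increasing homeomorphism $F$ of $[0,1]$. Then Definition 1 applies with $x=F(t)$. This covers activity that is unbounded in calendar time.

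### 2.2 Integrated volatility and replication

Let
$$
A_i=\int_0^1ue^{\beta_i(1-u)}du,\qquad D_i=\int_0^1(1-u)e^{\beta_i(1-u)}du,\qquad H_i=\gamma_iA_i+D_i .
$$
The GARCH volatility of Chun and Kim is
$$
h_n=A_{s_n}\omega_{s_n}+H_{s_n}v_{n-1}. \tag{2.2}
$$

**Proposition 1.** *(a) The law of $(Z_n,\langle X_n\rangle_1)$ given $\mathcal F_{n,0}$ depends only on $p_n$, and not on the clock.*

*(b) We have $h_n=E_nZ_n^2=E_n\langle X_n\rangle_1$, and*
$$
Z_n^2-\int_0^1 2e^{\beta_{s_n}(1-\tau_n)}X_n\,dX_n=h_n\quad\text{a.s.} \tag{2.3}
$$

Integrated volatility equals $Z_n^2-\int_0^12X_n\,dX_n$, so it is a squared return hedged with the position $2X_n$. It differs from $h_n$ by an error of order one, however accurately it is measured. The hedge in (2.3) removes this error, but it involves the unknown clock.

## 3 Estimation procedure

### 3.1 Model setup

Let $M\ge2$, and let $0=x_0<x_1<\dots<x_M=1$ be arbitrary deterministic times. For $n\le N$, we observe $s_n$, $Z_n$ and
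$$
Y_{n,m}=X_n(x_m)+e_{n,m},\qquad 1\le m<M .
$$
As in Chun and Kim, daily closing prices are observed without noise.

**Assumption 1.**

(a) The true parameter $\theta_0$ lies in a known compact convex set $\Theta\subset(0,\infty)^6$ on which $\gamma_i+\beta_i<1$ for $i=1,2$.

(b) The unknown initial value $v_0$ lies in a fixed compact subset of $(0,\infty)$.

(c) The $e_{n,m}$ are i.i.d., centered, independent of $\mathcal F_{N,1}$, and have a finite eighth moment.

We add the noise up to time $(n,x)$ to $\mathcal F_{n,x}$, which preserves all martingale properties. Constants $c,C>0$ may depend on $L$, on the sets and the noise law in Assumption 1, and on the fixed constants introduced below. They never depend on $N$, $M$, the observation times, the clocks or $\theta_0$.

Let $\nu(I)$ be the number of the points $x_1,\dots,x_{M-1}$ in $I$. Starting from $y_0=0$, let $y_j$ be the smallest $y\in(y_{j-1},1]$ such that
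$$
(y-y_{j-1})\,\nu((y_{j-1},y])\ge1,
$$
and let $y_j=1$ if there is none. Stop when $y_J=1$. The *cells* $I_j=(y_{j-1},y_j]$ have lengths $W_j$ and interiors $I_j^\circ$, and they satisfy
$$
W_j\,\nu(I_j)\ge1\quad(j<J),\qquad W_j\,\nu(I_j^\circ)\le1\quad(j\le J). \tag{3.1}
$$
Thus a cell is just long enough for price movements to stand out from the averaged noise. Define the *resolution* of the design by
$$
\varepsilon_M=\Big(\sum_{j=1}^JW_j^2\Big)^{1/2}.
$$
By the Cauchy–Schwarz inequality, $\varepsilon_M^2\ge1/J$ and $(J-1)^2\le\sum_{j<J}W_j^{-1}\le M$. Hence
$$
2^{-1/2}M^{-1/4}\le\varepsilon_M\le1. \tag{3.2}
$$

### 3.2 A hedged volatility proxy

Fix a day and drop the index $n$. Let $\bar Y_j$ be the average of the observations in $I_j$ for $1\le j<J$. Put $\bar Y_j=0$ for $j\le0$ and $\bar Y_j=Z$ for $j\ge J$. We estimate local quadratic variation by
$$
q_j=(\bar Y_{j+1}-\bar Y_j)(\bar Y_{j+2}-\bar Y_{j-1}),\qquad 0\le j<J .
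$$
Let $\tilde p$ be a trial value of $p$, with third coordinate $\tilde\beta$, and let $[u]$ be the point of $[0,1]$ nearest to $u$. Since $d\tau=d\langle X\rangle/\sigma_p^2(\tau,X)$, we estimate the clock by
$$
T_j=0\quad(j\le0),\qquad T_{j+1}=T_j+\frac{q_j}{\sigma^2_{\tilde p}([T_{j-3}],\bar Y_{j-2})}.
$$
The *hedged proxy* is
$$
V(\tilde p)=Z^2-\sum_{j=0}^{J-1}\phi_j(\bar Y_{j+1}-\bar Y_j),\qquad \phi_j=2e^{\tilde\beta(1-[T_{j-2}])}\bar Y_{j-1}.
$$
The lags ensure that each weight is known before the observations that it multiplies.

**Theorem 1.** *Suppose Assumption 1(c) holds, and let $\tilde p$ be $\mathcal F_{n,0}$-measurable. On the event that $p_n$ and $\tilde p$ lie in a fixed compact subset of $(0,\infty)^3$, we have, for every $L$-clock,*
$$
E_nV_n(\tilde p)=h_n,\qquad E_n\{V_n(\tilde p)-h_n\}^2\le C\big(\varepsilon_M^2+|\tilde p-p_n|^2\big).
$$

**Remark 1.** Errors in the trial value or in the estimated clock increase the variance of the proxy but cause no bias. This is why a new clock can be estimated every day with no upper restriction on $N$.

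### 3.3 Least squares estimation

Let $v_n(\theta)$, $p_n(\theta)$ and $h_n(\theta)$ be computed from (2.1) and (2.2), using the observed returns and states and the initial value $1$. Choose $\gamma_u<\bar\gamma<1$ such that $\gamma_i\le\gamma_u$ on $\Theta$. For a constant $K$, define
$$
U_n=1+\sum_{k=1}^n\bar\gamma^{\,n-k}Z_k^2,\qquad \mathcal N=\{n:N/2<n\le N,\ U_{n-1}\le K\}.
$$
For a trial value $\vartheta\in\Theta$, let $\Gamma(\vartheta)$ be a measurable minimizer over $\theta\in\Theta$ of
$$
\sum_{n\in\mathcal N}\{V_n(p_n(\vartheta))-h_n(\theta)\}^2 .
$$

We iterate this map on finer and finer grids. Let $\Theta_k$ be a maximal $2^{-k}$-separated subset of $\Theta$. Take any $\vartheta_0\in\Theta_0$, and let $\vartheta_{k+1}$ be a point of $\Theta_{k+1}$ nearest to $\Gamma(\vartheta_k)$. The estimator is
$$
\hat\theta=\Gamma(\vartheta_{k^*}),\qquad k^*=\lceil\log_2(1/\varepsilon_M)\rceil .
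$$
It uses neither $L$ nor the noise variance.

Both states must occur often enough. Fix $\pi>0$. Let $\mathcal S_N$ be the event that, among the days $N/2<n\le N$, at least $\pi N$ have $s_{n-1}=s_n=1$ and at least $\pi N$ have $s_{n-1}=2$.

**Theorem 2.** *Suppose Assumption 1 holds and $K$ is a sufficiently large constant. Then, for all $N$, all designs, all $L$-clocks and all $y>0$,*
$$
P\Big(|\hat\theta-\theta_0|>y\,\frac{\varepsilon_M}{\sqrt N},\ \mathcal S_N\Big)\le\frac{C}{y^2}+\frac{C\log M}{N}.
$$

**Remark 2.** Neither stationarity nor an unconditional fourth moment of returns is required. For small $\pi$, we have $P(\mathcal S_N)\to1$ for Markov states with positive transition probabilities, for a state 2 that marks one weekday, and for the sign of the previous return.

## 4 Testing state heterogeneity

The hypothesis of interest is $H_0:\theta^{(1)}=\theta^{(2)}$. We first bound how well any procedure can separate two parameter values.

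**Assumption 2.** We have $L>1$, and the noise is $N(0,\sigma_e^2)$ with $\sigma_e>0$. The law of $s_n$ given the past is a fixed function of $(s_k,Z_k)_{k<n}$ that does not involve $\theta$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\theta,\theta'\in\Theta$ have the same $\gamma_1$ and the same $\gamma_2$.*

*(a) For every $N$ and every design, there are SG-Itô processes with $L$-clocks and parameters $\theta$ and $\theta'$ such that the laws $P,P'$ of the observations satisfy*
$$
d_{TV}(P,P')\le C\sqrt N\,|\theta-\theta'|/\varepsilon_M .
$$

*(b) Suppose an open interval in $[0,1]$ of length $\Delta$ contains no observation time. Then (a) holds with $\Delta$ in place of $\varepsilon_M$, even if every $X_n$ is observed continuously and without noise outside this interval.*

**Remark 3.** Part (b) isolates the effect of the unknown clock. If $L=1$, a continuous record on any interval reveals $\sigma^2_{p_n}(x,X_n(x))$ there. This determines $p_n$, because $1$, $x$ and $X_n(x)^2$ are linearly independent. Two days of each state with different opening volatilities then determine $\theta$ exactly. For every $L>1$, the minimax error is instead at least of order $\Delta/\sqrt N$.

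Theorems 2 and 3 give matching bounds. Below, suprema and uniformity refer to all parameters in $\Theta$ and all $L$-clocks.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\Theta$ has an interior point satisfying $H_0$. Let $\log M/N\to0$, and let $P(\mathcal S_N)\to1$ uniformly. Put $r_{N,M}=\varepsilon_M/\sqrt N$.*

*(a) We have $\hat\theta-\theta_0=O_p(r_{N,M})$ uniformly, while every estimator $\tilde\theta$ satisfies*
$$
\sup P\big(|\tilde\theta-\theta_0|\ge c\,r_{N,M}\big)\ge1/4 .
$$

*(b) Consider testing $H_0$ against $|\theta^{(1)}-\theta^{(2)}|\ge d$. The smallest possible sum of the two worst-case error probabilities tends to $0$ if $d/r_{N,M}\to\infty$, and to $1$ if $d/r_{N,M}\to0$.*

## 5 Examples

We evaluate the resolution for regular sampling, for a period without prices, and for a U-shaped activity profile.

**Proposition 2.** *(a) If all spacings $x_m-x_{m-1}$ are $O(M^{-1})$, then $\varepsilon_M\asymp M^{-1/4}$.*

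*(b) If one spacing equals $\Delta$ and the others are $O(M^{-1})$, then $\varepsilon_M\asymp\Delta+M^{-1/4}$.*

*(c) If $x_m=F(m/M)$, where $F'(t)\asymp\{t(1-t)\}^{\alpha-1}$ for a fixed $\alpha\in(0,1]$, then*
$$
\varepsilon_M\asymp
\begin{cases}
M^{-1/4}, & \alpha>1/3,\\
M^{-1/4}\sqrt{\log M}, & \alpha=1/3,\\
M^{-\alpha/(1+\alpha)}, & \alpha<1/3 .
\end{cases}
$$

The spacing condition in (a) is that of Chun and Kim. Under it, their rate $N^{-1/2}+M^{-1/4}$ improves to $N^{-1/2}M^{-1/4}$, while robustness to bounded intraday patterns is kept. In particular, the test remains valid when the two states have different intraday patterns, as days before holidays may.

Part (b) describes a period in which business time passes but no price is recorded, such as a closing auction or the night. For fixed $\Delta>0$, the rate $N^{-1/2}$ is optimal whatever the value of $M$.

In (c), prices are sampled regularly in calendar time, and activity may diverge at both ends of the day. The elbow occurs where $\int(F')^{3/2}$ becomes infinite. This agrees with the role of $\int\sigma_t^3dt$ in the one-day efficiency bound of Reiß (2011). As $\alpha$ varies, every exponent of $M$ in $[-1/4,0)$ occurs.

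## 6 Conclusions

Under unknown intraday clocks and the conditions of Theorem 4, the best rate for the SG-Itô model is the parametric rate multiplied by the resolution of the design. The gain over $N^{-1/2}$ comes from one pathwise restriction per day. It is limited by how much business time can pass without being resolved by the observations.

We have identified rates and not sharp constants. The upper bound relies on zero drift and, for unbounded activity, on a known envelope $F$. The least favorable clocks are random and react to the price, so the lower bound is not claimed for clocks that are independent of the price shocks. Adaptation to $F$ and the exact efficiency bound are natural next questions.

## Appendix

Throughout, $\|\cdot\|_r$ is the $L_r$ norm. We write $\varepsilon$ for $\varepsilon_M$, except in Lemma 4, where $\varepsilon$ is arbitrary. In A.1 and A.2, we fix a day, condition on $\mathcal F_{n,0}$ and drop $n$.

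### A.1 Proof of Proposition 1

Since $d\tau\le L\,dx$, the Burkholder–Davis–Gundy and Gronwall inequalities give, for each $r\ge2$,
$$
\big\|\sup_x|X(x)|\big\|_r\le C_r,\qquad \|X(x)-X(x')\|_r\le C_r|x-x'|^{1/2}, \tag{A.1}
$$
uniformly for $p$ in a compact set.

The process $X$ is constant wherever $\tau$ is. Hence $X=\tilde X\circ\tau$, where $\tilde X$ is a continuous local martingale in the time-changed filtration and $d\langle\tilde X\rangle=\sigma_p^2(u,\tilde X)\,du$. Thus $\tilde X$ is a weak solution of $d\tilde X=\sigma_p(u,\tilde X)\,dB$. The coefficient is Lipschitz in the space variable, so the solution is unique in law. This proves (a).

For (b), let
$$
f(u,z)=e^{\beta(1-u)}z^2+\int_u^1e^{\beta(1-r)}a_p(r)\,dr .
$$
Then $f_u+\frac12\sigma_p^2f_{zz}=0$, $f(1,z)=z^2$ and $f(0,0)=h$. Itô's formula for $f(\tau,X)$ gives (2.3), and (A.1) allows us to take expectations. ∎

### A.2 Proof of Theorem 1

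Let $\delta=|\tilde p-p|$. Put $y_j=0$ for $j\le0$ and $y_j=1$ for $j\ge J$. For $1\le j<J$, let $G_j(x)$ be the fraction of the observation times in $I_j$ that are at least $x$, and let $\bar e_j$ be the average noise in $I_j$. Put $G_j=0$ for $j\le0$ and $G_j=1$ for $j\ge J$, with $\bar e_j=0$ in both cases. Then
$$
\bar Y_j=\int G_j\,dX+\bar e_j .
$$
On $(0,1]$, the functions $k_j=G_{j+1}-G_j$, $0\le j<J$, are nonnegative and sum to one. Each $k_j$ vanishes outside $(y_{j-1},y_{j+1}]$, and $G_{j+2}-G_{j-1}=1$ on that interval.

Let $\bar W_j=y_{j+2}-y_{j-4}$. Then
$$
\sum_j\bar W_j\le6,\qquad \sum_j\bar W_j^2\le36\varepsilon^2,\qquad \sum_j\bar W_j^{3/2}\le C\varepsilon, \tag{A.2}
$$
where the last bound follows from the first two by Cauchy–Schwarz. By (3.1), $\|\bar e_j\|_8\le C\nu(I_j)^{-1/2}\le CW_j^{1/2}$ for $1\le j<J$. With (A.1), this gives
$$
\|\bar Y_i-X(x)\|_8\le C\bar W_j^{1/2}\qquad(j-3\le i\le j+2,\ \ y_{j-4}\le x\le y_{j+2}). \tag{A.3}
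$$

*Step 1: the estimated clock.* By induction, $T_j$ is $\mathcal F_{y_{j+1}}$-measurable. Hence $g_j=1/\sigma_{\tilde p}^2([T_{j-3}],\bar Y_{j-2})$ is $\mathcal F_{y_{j-2}}$-measurable, and $g_j\le C/(1+\bar Y_{j-2}^2)$. Let $\eta_j=T_j-\int G_j\,d\tau$, which is zero for $j\le0$. Then
$$
\eta_{j+1}-\eta_j=g_j\Big(q_j-\int k_j\,d\langle X\rangle\Big)+\int k_j\{g_j\sigma_p^2(\tau,X)-1\}\,d\tau. \tag{A.4}
$$

The two factors of $q_j$ involve disjoint noise variables. Their stochastic integrands vanish before $y_{j-2}$ and have product $k_j$. By the Itô isometry, the first term of (A.4) is therefore centered given $\mathcal F_{y_{j-2}}$. It is $\mathcal F_{y_{j+2}}$-measurable, and its $L_4$ norm is at most $C\bar W_j$ by (A.1) and (A.3). Apply Burkholder's inequality to each residue class of $j$ modulo 4. By (A.2), every partial sum of these terms has $L_4$ norm at most $C\varepsilon$.

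For the second term, note that $\int G_j\,d\tau$ lies between $\tau(y_{j-1})$ and $\tau(y_j)$, and that $|z^2-y^2|/(1+y^2)\le(1+|z|)|z-y|$. On $(y_{j-1},y_{j+1}]$ we thus have
$$
|g_j\sigma_p^2(\tau,X)-1|\le C\big\{\delta+|\eta_{j-3}|+\bar W_j+(1+|X|)|X-\bar Y_{j-2}|\big\}.
$$
Since $d\tau\le L\,dx$, the second term has $L_4$ norm at most $C\bar W_j(\delta+\|\eta_{j-3}\|_4+\bar W_j^{1/2})$. Summing (A.4) gives
$$
\|\eta_i\|_4\le C(\varepsilon+\delta)+C\sum_{j<i}\bar W_j\|\eta_{j-3}\|_4 .
$$
The discrete Gronwall inequality yields $\max_i\|\eta_i\|_4\le C(\varepsilon+\delta)$.

*Step 2: the hedging error.* Let $\phi^*=2e^{\beta(1-\tau)}X$. By (2.3) and summation by parts,
$$
V(\tilde p)-h=\int\sum_{j=0}^{J-1}k_j(\phi^*-\phi_j)\,dX+\sum_{j=1}^{J-1}(\phi_j-\phi_{j-1})\bar e_j. \tag{A.5}
$$
Each $\phi_j$ is $\mathcal F_{y_{j-1}}$-measurable. So the integrand is predictable, and the last sum is a sum of martingale differences. On $(y_{j-1},y_{j+1}]$,
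$$
|\phi^*-\phi_j|\le C|X-\bar Y_{j-1}|+C|X|\big(\delta+|\eta_{j-2}|+\bar W_j\big).
$$
By Step 1, (A.1), (A.3) and Hölder's inequality, for $x$ in this interval,
$$
E\big[\{\phi^*(x)-\phi_j\}^2\{1+X(x)^2\}\big]\le C(\bar W_j+\varepsilon^2+\delta^2). \tag{A.6}
$$

By Jensen's inequality with the weights $k_j$, the integral in (A.5) has second moment at most $C\sum_j\bar W_j(\bar W_j+\varepsilon^2+\delta^2)$. For the last sum, compare both $\phi_j$ and $\phi_{j-1}$ with $\phi^*(y_j)$ through (A.6). Its second moment is at most $C\sum_jW_j(\bar W_j+\bar W_{j-1}+\varepsilon^2+\delta^2)$. By (A.2), both bounds are at most $C(\varepsilon^2+\delta^2)$. Both terms of (A.5) are terminal values of square integrable martingales, so they have mean zero. ∎

### A.3 Proof of Theorem 2

**Lemma 1.** *For every interval $I$, we have $P(Z_n^2\in I\mid\mathcal F_{n,0})\le C|I|^{1/2}$. The same bound holds for $v_n(\theta_0)$.*

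*Proof.* We use the argument of Alili et al. (1997) for Bougerol's identity. For independent Brownian motions $B'$ and $B''$, the solution of $d\tilde X=\sqrt{a_p}\,dB'+\sqrt\beta\,\tilde X\,dB''$ has bracket $\int\sigma_p^2(u,\tilde X)\,du$. By the uniqueness in A.1, $Z_n$ has the conditional law of
$$
\int_0^1e^{\sqrt\beta(B''_1-B''_u)-\beta(1-u)/2}\sqrt{a_p(u)}\,dB'_u .
$$
Given $B''$, this is Gaussian. Since $a_p\ge c$, Jensen's inequality shows that its variance $\Sigma$ is at least $c\exp\{2\sqrt\beta\int_0^1(B''_1-B''_u)\,du\}$. The conditional density of $Z_n$ is therefore bounded by $E\Sigma^{-1/2}\le C$, which gives the first claim. The second follows from (2.1). ∎

Write $d_n(\theta)=h_n(\theta)-h_n(\theta_0)$.

**Lemma 2.** *If $K$ is large enough, there is $c>0$ such that the event*
$$
\mathcal D=\Big\{\sum_{n\in\mathcal N}d_n(\theta)^2\ge cN|\theta-\theta_0|^2\ \text{ for all }\theta\in\Theta\Big\}
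$$
*satisfies $P(\mathcal S_N\setminus\mathcal D)\le C/N$.*

*Proof.* We may assume that $N$ is large.

*Step 1: few days are discarded.* Integration by parts gives $\beta_iA_i=A_i+D_i-1$. Hence
$$
\gamma_i+\beta_iH_i=1-(1-\gamma_i-\beta_i)(A_i+D_i)\le\gamma_i+\beta_i .
$$
It follows that $E_nv_n\le C+\rho_0v_{n-1}$ for some $\rho_0<1$. Also $E_nU_n\le C+\bar\gamma U_{n-1}+Cv_{n-1}$. For a large constant $C_0$, the process $S_n=U_n+C_0v_n$ thus satisfies $E_nS_n\le C+\rho_1^2S_{n-1}$ with $\rho_1<1$.

Consequently $ES_n\le C$ and $E_n\sqrt{S_n}\le C+\rho_1\sqrt{S_{n-1}}$. The martingale differences $\sqrt{S_n}-E_n\sqrt{S_n}$ have bounded variances. Summing over $n$ and using Chebyshev's inequality, we get $\sum_{n=0}^N\sqrt{S_n}\le C_1N$ with probability at least $1-C/N$, where $C_1$ does not depend on $K$. For $K\ge(16C_1/\pi)^2$, at most $\pi N/16$ days then have $U_n>K$.

*Step 2: the regressors do not concentrate near a plane.* Let $\chi_n=(1,v_{n-2}(\theta_0),Z_{n-1}^2)^\top$. There is a constant $K'\ge1$ such that $|\chi_n|\le K'$ for $n\in\mathcal N$. For a unit vector $\ell$ and small $\eta>0$, we claim that
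$$
P\big(|\ell^\top\chi_n|\le2\eta,\ |\chi_n|\le K'\mid\mathcal F_{n-2,0}\big)\le C\eta^{1/4}. \tag{A.7}
$$
If $|\ell_3|\ge\eta^{1/2}$, apply Lemma 1 to $Z_{n-1}^2$. Otherwise the event implies $|\ell_1+\ell_2v_{n-2}(\theta_0)|\le(2+K')\eta^{1/2}$. For small $\eta$ this forces $|\ell_2|\ge1/(4K')$, and we apply Lemma 1 to $v_{n-2}(\theta_0)$.

Fix $\eta$ so that the right side of (A.7) is at most $\pi/16$. The event in (A.7) is $\mathcal F_{n,0}$-measurable, so its conditionally centered indicators are martingale differences along even $n$ and along odd $n$. Apply Chebyshev's inequality for each $\ell$ in a finite $\eta/K'$-net of the sphere. With probability at least $1-C/N$, for every unit vector $\ell$, at most $\pi N/8$ days in $\mathcal N$ have $|\ell^\top\chi_n|\le\eta$.

*Step 3: identification.* When $(s_{n-1},s_n)=(i,j)$, equations (2.1) and (2.2) give the recursion in Theorem 1(b) of Chun and Kim. It reads $h_n(\theta)=b_{ij}(\theta)\cdot(1,h_{n-1}(\theta),Z_{n-1}^2)$, where
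$$
b_{ij}=\Big(A_j\omega_j+\frac{H_jD_i\omega_i}{H_i},\ \ \frac{\gamma_iH_j}{H_i},\ \ \beta_iH_j\Big).
$$
From $b_{ii}$ we recover $\gamma_i$, then $\beta_i$, then $\omega_i$, because $\partial(\beta_iH_i)/\partial\beta_i\ge1/2$. Given $\theta^{(1)}$, from $b_{21}$ we recover $\beta_2$, then $\gamma_2$, then $\omega_2$, because $\partial(\gamma_2/H_2)/\partial\gamma_2=D_2/H_2^2\ge c$. Each inversion is Lipschitz. With $\tilde b_{ij}=b_{ij}(\theta)-b_{ij}(\theta_0)$, we obtain
$$
|\theta-\theta_0|\le C\big(|\tilde b_{11}|+|\tilde b_{2j}|\big),\qquad j=1,2. \tag{A.8}
$$

Subtracting the recursions at $\theta$ and $\theta_0$ gives
$$
|d_n(\theta)|+C|d_{n-1}(\theta)|\ge\big|\tilde b_{ij}\cdot(1,h_{n-1}(\theta_0),Z_{n-1}^2)\big|. \tag{A.9}
$$
By (2.2), the last vector is the image of $\chi_n$ under a matrix that depends only on $i$ and $\theta_0$ and has a bounded inverse.

On $\mathcal S_N$, the pattern $(1,1)$ and at least one pattern $(2,j)$ each occur on at least $\pi N/2$ days in $(N/2,N]$. For each of these two patterns, Steps 1 and 2 leave at least $\pi N/8$ days with $n-1,n\in\mathcal N$ on which the right side of (A.9) is at least $c|\tilde b_{ij}|$. Square, sum over these days, and use (A.8). ∎

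*Proof of Theorem 2.* The claim is trivial unless $N\ge C\log M$ for a large constant $C$. By (3.2), we may therefore assume that $\gamma_u^{N/2}\le C\varepsilon/\sqrt N$.

Enclose $\Theta$ in a compact box $\bar\Theta\subset(0,\infty)^6$ with nonempty interior on which $\gamma_i\le\gamma_u$. Iterating (2.1) shows that $v_n(\theta)$ and its derivatives up to order five are at most $CU_n$ on $\bar\Theta$. So, for $n\in\mathcal N$, the coefficients $p_n$ and $p_n(\theta)$ lie in a fixed compact subset of $(0,\infty)^3$, and the derivatives of $p_n(\theta)$ and $h_n(\theta)$ up to order five are bounded. The error from the initial value satisfies
$$
|p_n(\theta_0)-p_n|+|h_n(\theta_0)-h_n|\le C\gamma_u^{N/2}.
$$

Fix a nonrandom $\vartheta\in\Theta$, and let $R_n=V_n(p_n(\vartheta))-h_n(\theta_0)$. The definition of $\Gamma=\Gamma(\vartheta)$ and the convexity of $\Theta$ give
$$
\sum_{n\in\mathcal N}d_n(\Gamma)^2\le2\sum_{n\in\mathcal N}d_n(\Gamma)R_n\le2|\Gamma-\theta_0|\sup_{\theta\in\bar\Theta}\Big|\sum_{n\in\mathcal N}\nabla h_n(\theta)R_n\Big| .
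$$
By the Sobolev embedding in dimension six, the squared supremum is at most a constant times the sum of the integrated squares of the $\theta$-derivatives of the last sum up to order four. The event $\{n\in\mathcal N\}$ and the derivatives of $h_n$ are $\mathcal F_{n,0}$-measurable. By Theorem 1, $R_n$ is, up to $O(\gamma_u^{N/2})$, a martingale difference with conditional variance at most $C(\varepsilon^2+|\vartheta-\theta_0|^2)$. The squared supremum therefore has mean at most $CN(\varepsilon^2+|\vartheta-\theta_0|^2)$, and
$$
E\big[|\Gamma(\vartheta)-\theta_0|^2\,\mathbf 1_{\mathcal D}\big]\le\frac CN\big(\varepsilon^2+|\vartheta-\theta_0|^2\big). \tag{A.10}
$$

Let $C_2=\max(2,\operatorname{diam}\Theta)$, and let $\mathcal C_k=\{\vartheta\in\Theta_k:|\vartheta-\theta_0|\le C_22^{-k}\}$. These sets are nonrandom and have bounded cardinality, and $\vartheta_0\in\mathcal C_0$. For $k\le k^*$ we have $\varepsilon\le2^{1-k}$, so (A.10) gives
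$$
E\Big[\max_{\vartheta\in\mathcal C_k}|\Gamma(\vartheta)-\theta_0|^2\,\mathbf 1_{\mathcal D}\Big]\le C4^{-k}/N. \tag{A.11}
$$
If $\vartheta_k\in\mathcal C_k$ and $|\Gamma(\vartheta_k)-\theta_0|\le2^{-k-1}$, then $\vartheta_{k+1}\in\mathcal C_{k+1}$. By Markov's inequality and (3.2),
$$
P(\mathcal D,\ \vartheta_{k^*}\notin\mathcal C_{k^*})\le Ck^*/N\le C\log M/N .
$$
Finally, apply (A.11) at $k=k^*$, where $2^{-k^*}\le\varepsilon$, and use Lemma 2. ∎

### A.4 Proof of Theorem 3

We bound the information in one interval, then in one day, and then in $N$ days.

**Lemma 3.** *Let $0<w\le1$, $z\in\mathbb R$ and $r_1,\dots,r_l\in(0,1)$, with $lw\le1$. For $\psi=(p,u,k)$, let*
$$
dX(r)=\sqrt{kw}\;\sigma_p(u+kwr,X(r))\,dB(r),\qquad X(0)=z,\quad 0\le r\le1 .
$$
*Let $\psi$ range over a bounded set on which $\beta$, $k$ and $a_p(u+kwr)$ are bounded below by a positive constant. Let $B^\circ(r)=B(r)-rB(1)$, and let the $e_m$ be i.i.d. $N(0,\varsigma^2)$ and independent of $B$. Given $B^\circ$, the vector*
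$$
\big(X(1),\,X(r_1)+e_1,\dots,X(r_l)+e_l\big)
$$
*has a positive density $f_\psi$ that is smooth in $\psi$. Its score satisfies*
$$
E\nabla_\psi\log f_\psi=0,\qquad E|\nabla_\psi\log f_\psi|^2\le C(1+\varsigma^{-2})(1+z^2).
$$

*Proof.* The variable $\xi=B(1)$ is standard normal and independent of $B^\circ$. Put $S(r)=\{a_p(u+kwr)/\beta\}^{1/2}$ and write $X=S\sinh\Xi$. Itô's formula gives
$$
\Xi(r)=\Xi(0)+\sqrt{\beta kw}\,\{B^\circ(r)+r\xi\}-w\int_0^r\mu(t)\tanh\Xi(t)\,dt, \tag{A.12}
$$
where $\mu(t)=\frac k2\{\beta+(\bar v-v)/a_p(u+kwt)\}$. This function and its $\psi$-derivatives are bounded. Equation (A.12) is solved path by path, and its solution is smooth in $(\xi,\psi)$.

Let a prime denote differentiation in $\xi$, and let $\partial$ denote differentiation in one coordinate of $\psi$. Put $\Lambda=1+|\xi|+\sup|B^\circ|$. Differentiating (A.12) gives
$$
\Xi'(r)=\sqrt{\beta kw}\int_0^r\exp\Big\{-w\int_t^r\mu\operatorname{sech}^2\Xi\Big\}\,dt .
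$$
Thus $0\le\Xi'\le C\sqrt w$ and $\Xi'(1)\ge c\sqrt w$. In particular, $\xi\mapsto X(1)$ is an increasing diffeomorphism of $\mathbb R$. Since $\partial\Xi(0)=-\partial\log S(0)\tanh\Xi(0)$ is bounded, Gronwall's inequality applied to the derivatives of (A.12) gives
$$
|\Xi-\Xi(0)|+|\partial\Xi-\partial\Xi(0)|+|\partial\Xi'|\le C\sqrt w\,\Lambda,\qquad |\Xi''|\le Cw^2 .
$$

We have $\partial X=\Psi S\cosh\Xi$, where $\Psi=\partial\Xi+(\partial\log S)\tanh\Xi$. Here $\Psi(0)=0$ and $|\partial\log S-\partial\log S(0)|\le Cw$. Hence $|\Psi|+|\Psi'|\le C\sqrt w\,\Lambda$. It follows that
$$
Q=\frac{\partial X(1)}{X'(1)}=\frac{\Psi(1)}{\Xi'(1)}\quad\text{satisfies}\quad |Q|+|Q'|\le C\Lambda .
$$

The density $f_\psi$ is the standard normal density at $\xi$, divided by $X'(1)$ and multiplied by the Gaussian densities of the noise. Differentiating in $\psi$ with $X(1)$ held fixed amounts to applying $\partial-Q\,\partial/\partial\xi$. The score is therefore
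$$
\xi Q-Q'+\varsigma^{-2}\sum_{m=1}^le_m\big\{(\Psi-Q\Xi')S\cosh\Xi\big\}(r_m).
$$
The term $\xi Q-Q'$ has mean zero by Gaussian integration by parts, and its second moment is bounded. The coefficient of $e_m$ in the sum is independent of the noise and is at most $C\sqrt w\,\Lambda e^{C\Lambda}(1+|z|)$ in absolute value. So the last term is centered, with second moment at most $C\varsigma^{-2}lw(1+z^2)$. ∎

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 4.** *Let $0<\varepsilon\le1$. Suppose we are given at most $2/\varepsilon^2$ disjoint open intervals $I\subset(0,1)$, each with $|I|\nu(I)\le1$, such that $\sum|I|^2\ge\varepsilon^2/2$. Let $p_\lambda$, $0\le\lambda\le\delta$, be an affine curve of bounded speed in a fixed compact subset of $(0,\infty)^3$. Let the noise be $N(0,\varsigma^2)$, and let $L>1$. If $\delta\le c\varepsilon$, there are one-day processes with coefficients $p_\lambda$ and $L$-clocks whose observation laws $P_\lambda$ satisfy*
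$$
d_H^2(P_0,P_\delta)\le C(1+\varsigma^{-2})\,\delta^2/\varepsilon^2 .
$$
*This remains true if the observations include the price path outside the intervals.*

*Proof.* Intersect the intervals with $(0,1-\varepsilon/4)$, and denote the nonempty intersections by $O_i=(l_i,l_i+w_i)$. By the triangle inequality, $(\sum w_i^2)^{1/2}\ge\varepsilon/\sqrt2-\varepsilon/4$. Hence $b_i=w_i/\sum_jw_j^2$ satisfies
$$
\sum_ib_iw_i=1,\qquad \sum_i(1+b_i^2)\le7/\varepsilon^2. \tag{A.13}
$$

*Step 1: the clocks.* Let $\eta>0$ be a small constant, put $\kappa=1+\eta\varepsilon$, and assume $\delta\le\eta^2\varepsilon$. At the open, draw an unobserved variable $\zeta$ with density $g$. By rescaling a fixed bump function, we choose $\sqrt g$ smooth and compactly supported in $(-\eta^2\varepsilon,\eta^2\varepsilon)$, with $\int g'^2/g\le C(\eta^2\varepsilon)^{-2}$.

Write $\sigma_\lambda=\sigma_{p_\lambda}$. For small $\eta$, the affine function $a_{p_\lambda}$ stays bounded away from zero on $[0,1+2\eta]$. Starting from $X(0)=\tau(0)=0$, let $dX=\sigma_\lambda(\tau,X)\sqrt{\dot\tau}\,dB$, where $B$ is independent of $\zeta$ and
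$$
\dot\tau(x)=
\begin{cases}
\kappa+\zeta b_i, & x\in O_i,\\[2pt]
\Phi(x,\tau,\lambda):=\kappa\,\dfrac{\sigma_0^2(\kappa x,X(x))}{\sigma_\lambda^2(\tau,X(x))}, & x\notin\bigcup_iO_i .
\end{cases} \tag{A.14}
$$
Outside the $O_i$, the price solves $dX=\sqrt\kappa\,\sigma_0(\kappa x,X)\,dB$. This equation involves neither $\lambda$ nor $\zeta$.

The function $\Phi$ is bounded above and away from zero, and its first two derivatives in $(\tau,\lambda)$ are bounded, uniformly in the value of $X$. Also $\Phi(x,\kappa x,0)=\kappa$. By (A.13) and Gronwall's inequality,
$$
|\tau(x)-\kappa x|\le C(\lambda+|\zeta|)\le C\eta^2\varepsilon,\qquad |\dot\tau-1|\le C\eta,
$$
with $C$ independent of $\eta$. We now fix $\eta$ so small that $\tau\le1+2\eta$, $1/2\le\dot\tau\le L$ and $\tau(1-\varepsilon/4)<1<\tau(1)$.

Then $\tau$ reaches $1$ at a stopping time $\rho\in(1-\varepsilon/4,1)$, after all the $O_i$. The stopped process $\tau(\cdot\wedge\rho)$ is an $L$-clock, and $X(\cdot\wedge\rho)$ is a price with coefficients $p_\lambda$ and this clock.

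*Step 2: enlarged observations.* Let $\Omega$ consist of the unstopped path $X$ outside the $O_i$, the rescaled Brownian bridge of $B$ on each $O_i$, and the noisy observations in each $O_i$. All observations in the lemma can be generated from $(\Omega,\rho)$ by a rule that does not involve $\lambda$. It suffices to compare the laws of $(\Omega,\rho)$.

Given $\zeta$, the variable $\Omega$ has a density $f_{\lambda,\zeta}=\prod_if_{\psi_i}$ with respect to a measure that does not depend on $(\lambda,\zeta)$. This measure combines, in time order, the diffusion kernels outside the $O_i$, the bridge laws, and Lebesgue measure for the right endpoint values and the noisy observations. The $i$th factor is the density in Lemma 3 with
$$
w=w_i,\qquad z=X(l_i),\qquad \psi_i=(p_\lambda,\ \tau(l_i),\ \kappa+\zeta b_i).
$$

By (A.14), $\tau(x)=\tau(x;\lambda,\zeta)$ is determined by $(\lambda,\zeta)$ and the part of $\Omega$ up to time $x$. Its first two derivatives in $(\lambda,\zeta)$ are bounded by a constant, by Gronwall's inequality and $\sum b_iw_i=1$. Thus $|\partial_\lambda\psi_i|\le C$ and $|\partial_\zeta\psi_i|\le C+b_i$. By Lemma 3, the scores of the factors are martingale differences. Since $E[X(l_i)^2\mid\zeta]\le C$, (A.13) gives
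$$
E(\partial_\lambda\log f_{\lambda,\zeta})^2+E(\partial_\zeta\log f_{\lambda,\zeta})^2\le C(1+\varsigma^{-2})\,\varepsilon^{-2}. \tag{A.15}
$$

*Step 3: changing variables from $\zeta$ to $\rho$.* Fix $\Omega$. For $x>1-\varepsilon/4$, we have
$$
\partial_\zeta\tau(x)=\sum_ib_iw_i\exp\Big\{\int_{(l_i+w_i,\,x)\setminus\bigcup_jO_j}\partial_\tau\Phi\Big\}\in[c,C].
$$
So, for given $\rho$, the equation $\tau(\rho;\lambda,\zeta)=1$ has at most one solution $\zeta_\lambda$ in $(-\eta^2\varepsilon,\eta^2\varepsilon)$. The Jacobian of $\rho\mapsto\zeta_\lambda$ is
$$
\mathcal J_\lambda=\frac{\Phi(\rho,1,\lambda)}{\partial_\zeta\tau(\rho;\lambda,\zeta_\lambda)} .
$$
The bounds on the derivatives of $\tau$ and $\Phi$ give $|\partial_\lambda\zeta_\lambda|+|\partial_\lambda\log\mathcal J_\lambda|\le C$.

The density of $(\Omega,\rho)$ is $f^*_\lambda=g(\zeta_\lambda)f_{\lambda,\zeta_\lambda}(\Omega)\,\mathcal J_\lambda$, and it is zero when there is no solution. Its square root is continuously differentiable in $\lambda$, because $\sqrt g$ is smooth and vanishes near the endpoints. Its score is
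$$
\partial_\lambda\log f_{\lambda,\zeta}+\Big(\frac{g'}g(\zeta)+\partial_\zeta\log f_{\lambda,\zeta}\Big)\partial_\lambda\zeta_\lambda+\partial_\lambda\log\mathcal J_\lambda ,
$$
evaluated at $\zeta=\zeta_\lambda$. Under $f_\lambda^*$, the value $\zeta_\lambda$ is the variable drawn in Step 1. By (A.15) and the choice of $g$, the Fisher information $\mathcal I(\lambda)$ is thus at most $C(1+\varsigma^{-2})\varepsilon^{-2}$. Finally, Cauchy–Schwarz gives
$$
\int\Big(\sqrt{f^*_\delta}-\sqrt{f^*_0}\Big)^2\le\frac\delta4\int_0^\delta\mathcal I(\lambda)\,d\lambda ,
$$
which proves the lemma. ∎

The next lemma is a form of the Hellinger process bound of Kabanov et al. (1986). We include a short proof.

**Lemma 5.** *Let $P$ and $P'$ be laws of a sequence of $N$ observations in Polish spaces. Let $\mathsf h_n$ be the distance $d_H$ between the two conditional laws of the $n$th observation given the same past. Then $d_{TV}^2(P,P')\le5\sum_nE_P\mathsf h_n^2$.*

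*Proof.* Let $r_n$ be the square root of the ratio of the conditional density under $P'$ to that under $P$, and let $\Pi_n=r_1\cdots r_n$. Under $P$ and given the past, $r_n-1$ has mean $-\mathsf h_n^2/2$ and second moment at most $\mathsf h_n^2$. For $f(y)=(1-y)_+^2$ and $y,r\ge0$,
$$
f(yr)\le f(y)+yf'(y)(r-1)+(r-1)^2 .
$$
For $y\le1$ this holds because $f'$ is 2-Lipschitz, and for $y>1$ because $f(yr)\le f(r)$. As $|yf'(y)|\le1/2$, we get $E_Pf(\Pi_N)\le\frac54\sum_nE_P\mathsf h_n^2$. Now use
$$
d_{TV}(P,P')=E_P(1-\Pi_N^2)_+\le2\{E_Pf(\Pi_N)\}^{1/2}. \qquad ∎
$$

*Proof of Theorem 3.* For (a), take $\varepsilon=\varepsilon_M$ and use the interiors of the cells with $W_j\ge\varepsilon^2/2$. There are at most $2/\varepsilon^2$ of them, and the other cells contribute at most $\varepsilon^2/2$ to $\sum W_j^2$. By (3.1), these intervals satisfy the conditions of Lemma 4. For (b), take $\varepsilon=\Delta$ and use the single interval without observations.

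Let $\delta=|\theta-\theta'|$. The claim is trivial unless $0<\delta\le c\varepsilon$. Join $\theta$ to $\theta'$ by a segment $\theta_\lambda$ of unit speed, and use the same $v_0$ for all $\lambda$.

Fix the observations before day $n$ and the state $s_n$. Since $\gamma_1$ and $\gamma_2$ do not vary, the opening volatility under $\theta_\lambda$ is a fixed nonnegative linear combination of $v_0,\omega_1,\omega_2,\beta_1,\beta_2$. Divide all prices on day $n$ by $\sqrt{v_{n-1}}$, where $v_{n-1}$ is computed under $\theta$. The rescaled coefficients form an affine curve of bounded speed in a fixed compact subset of $(0,\infty)^3$, and the noise variance becomes $\varsigma^2=\sigma_e^2/v_{n-1}$.

Generate day $n$ by Lemma 4, with a new independent pair $(\zeta,B)$. The law of $s_n$ given the past is the same under both parameters. Hence
$$
\mathsf h_n^2\le C(1+v_{n-1})\,\delta^2/\varepsilon^2 .
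$$
Step 1 of Lemma 2 gives $E_Pv_{n-1}\le C$, and Lemma 5 completes the proof. ∎

### A.5 Proof of Theorem 4

The upper bound in (a) is Theorem 2. It also shows that the test rejecting when $|\hat\theta^{(1)}-\hat\theta^{(2)}|>d/2$ has vanishing error probabilities if $d/r_{N,M}\to\infty$.

For the lower bounds, let $\theta$ be an interior point of $\Theta$ satisfying $H_0$, and obtain $\theta'$ by adding a small $\delta$ to $\omega_2$. By Theorem 3, the two error probabilities of any test between the corresponding laws sum to at least $1-C\delta/r_{N,M}$. Taking $\delta=d$ proves the rest of (b). For (a), take $\delta=2c\,r_{N,M}$ with $c$ small, and consider the test that selects the parameter nearer to $\tilde\theta$. ∎

### A.6 Proof of Proposition 2

(a) We have $\nu(I_j^\circ)\ge cMW_j-1$. By (3.1), $W_j\le CM^{-1/2}$, so $\varepsilon^2\le\max_jW_j\le CM^{-1/2}$. The reverse bound is (3.2).

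(b) Every cell except possibly the last contains an observation time, so the open gap meets at most two cells. Thus $\varepsilon^2\ge\Delta^2/2$, and (3.2) completes the lower bound. As in (a), the part of any cell outside the gap has length at most $CM^{-1/2}$. Hence $\varepsilon^2\le2(\Delta+CM^{-1/2})^2+CM^{-1/2}$.

(c) Let $d(x)=\min(x,1-x)$. Then $(F^{-1})'(x)\asymp d(x)^{1/\alpha-1}$, so for $x\in I_j$,
$$
|F^{-1}(I_j)|\asymp W_j\{d(x)+W_j\}^{1/\alpha-1}.
$$
The counts in (3.1) differ from $M|F^{-1}(I_j)|$ by at most one. Therefore $MW_j^2\{d(x)+W_j\}^{1/\alpha-1}$ is bounded above for all $j$, and bounded away from zero for $j<J$. It follows that $W_j\le Cr(x)$ for all $j$ and $W_j\ge c\,r(x)$ for $j<J$, where
$$
r(x)=\min\big\{M^{-\alpha/(1+\alpha)},\ M^{-1/2}d(x)^{-(1-\alpha)/(2\alpha)}\big\}.
$$
For large $M$, the last cell lies in $[1/2,1]$. Since $\varepsilon^2=\sum_j\int_{I_j}W_j\,dx$ and $r$ is symmetric, $\varepsilon^2\asymp\int_0^{1/2}r(x)\,dx$. The two terms in $r$ are equal at $x=M^{-\alpha/(1+\alpha)}$. Splitting the integral there gives the orders $M^{-1/2}$, $M^{-1/2}\log M$ and $M^{-2\alpha/(1+\alpha)}$ in the three cases. ∎
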